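# Sequential Fat-Shattering Duality Is Singly Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the online learnability of a real-valued class changes when functions and inputs exchange roles. Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ have sequential fat-shattering dimension $d$ at scale $\delta$. The best previous bound on the dimension of the dual class at scale $2\delta+\epsilon$ is doubly exponential in $d$ and linear in $1/\epsilon$ [CT26]. We show that the worst case is $2^{\Theta(d)}\log(1/\epsilon)$, and that no bound holds at scale exactly $2\delta$.

We then turn to the base of the exponential. For the VC dimension and the classical fat-shattering dimension, the base is $2$. In the sequential setting it depends on the ratio $\rho$ between the dual and primal scales. We prove that it is strictly larger than $2$ for every fixed $\rho$, and at least $4$ when $\rho<3$. We also prove that it tends to $2$ as $\rho\to\infty$.

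## 1 Introduction

Take a table of numbers in $[0,1]$, such as the payoff matrix of a game. It defines two prediction problems: one can treat the rows as hypotheses and the columns as inputs, or the other way around. If the first problem is easy to learn, how hard can the second be? This question arises whenever an assumption concerns one side of the table and an algorithm must run on the other. Examples include learning in infinite games [DG22], synthetic data generation [BLM20], and private query release [GGKM21].

For independent samples the answer is classical. Assouad [Ass83] showed that a class of VC dimension $d$ has dual VC dimension less than $2^{d+1}$, which is tight. The same growth rate holds for real-valued classes: fat-shattering dimension $d$ at scale $\delta$ implies dual fat-shattering dimension $O(2^d/\delta)$ at scale $2\delta$ (see [KS23]).

Online learning is governed instead by the Littlestone dimension and its real-valued extension, the sequential fat-shattering dimension $\mathrm{sfat}_\delta$ [RST15]. Writing $\mathcal F^*$ for the dual class, the quantity of interest is

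$$
\mathsf D_{\gamma,\delta}(d)=\sup\big\{\mathrm{sfat}_\gamma(\mathcal F^*)\;:\;\mathcal F\text{ is }[0,1]\text{-valued and }\mathrm{sfat}_\delta(\mathcal F)\le d\big\}.
$$

For binary classes, a theorem of Hodges [Hod81] gives a doubly exponential bound [Bha21]. Daskalakis and Golowich [DG22] obtained a triply exponential bound for real-valued classes and asked whether the gap to the binary case could be closed. In 2026, Conant and Terry [CT26] closed it by proving

$$
\mathsf D_{2\delta+\epsilon,\delta}(d)\le \lceil 1/\epsilon\rceil\cdot 2^{2^{d+2}}.
$$

A few months later, Hatami and Lalov [HL26] improved the binary bound to $2^{O(d)}$. This again left the real-valued bound an exponential behind, with the true order of $\mathsf D$ unknown in both $d$ and $\epsilon$.

### 1.1 Our results

Our first result determines the dependence on both parameters, up to the constant in the exponent.

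**Theorem 1.1** (Informal restatement of Theorems 3.1 and 4.1). *For $0<\epsilon\le\delta\le 1/4$ and $d\ge2$,*
$$
\mathsf D_{2\delta+\epsilon,\delta}(d)=2^{\Theta(d)}\log(1/\epsilon).
$$
*Moreover, $\mathsf D_{2\delta,\delta}(2)=\infty$.*

In view of Assouad's inequality, one might expect the constant in the exponent to be $1$. This is false at every fixed ratio of scales, but true in the limit.

**Theorem 1.2** (Informal restatement of Theorems 3.2 and 4.2). *Fix scales with $\rho=\gamma/\delta>2$. As $d\to\infty$,*
$$
\log_2\mathsf D_{\gamma,\delta}(d)\ \ge\ \Big(1+\frac1{\lfloor\rho\rfloor-1}-o(1)\Big)d .
$$
*If $\rho$ is larger than an absolute constant, then also*
$$
\log_2\mathsf D_{\gamma,\delta}(d)\ \le\ \Big(1+O\Big(\frac{\log\log\rho}{\log\rho}\Big)+o(1)\Big)d .
$$

These theorems have the following consequences.

- **Regret for the dual class.** The standard regret bound for the absolute loss is $O(\gamma T+\sqrt{T\,\mathrm{sfat}_\gamma\log(T/\gamma)})$ [RST15]. Hence $\mathcal F^*$ can be learned to average regret $O(\delta)$ in $2^{O(d)}\delta^{-2}\log^2(1/\delta)$ rounds.
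- **A separation from the classical setting.** For $2<\rho<3$, the dual dimension can be as large as $4^{d-o(d)}$. Its classical counterpart at the same scales is $O(2^d/\delta)$.
- **Binary classes.** Their dimensions do not depend on the scale, so $\rho$ may be taken arbitrarily large. The dual Littlestone dimension is therefore at most $2^{(1+o(1))d}$, and the larger base is specific to real values.

The earlier real-valued bounds extract a threshold matrix from a shattered dual tree and then run binary search on it. Each of these two steps costs at least an exponential. We build the primal tree directly, by induction over time scales along a random path of the dual tree. For Theorem 1.1 this takes about a page. The upper bound in Theorem 1.2 can afford to lose almost nothing at each scale, and it has four steps.

1. We reveal a random leaf of the dual tree gradually. At every time scale we also reveal rounded values of some randomly chosen functions at this leaf. This uses only a small part of the leaf's entropy.
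2. Fix a threshold. If the rounded values leave many other functions undecided about which side of it they lie on, we find a large shattered set, which gives a deep primal tree at once.
3. Otherwise we run independent copies of the process, arranged in a binary tree. Sorting functions lexicographically by their decided values gives a threshold pattern between whole *sets* of functions. In expectation, a constant fraction of them is kept.
4. The remaining functions are too close to the threshold to be used. The process in Step 1 does not depend on the threshold, so a typical threshold meets this obstacle at few scales.

We do not determine the exact base. For $2<\rho<3$ it lies between $4$ and $16$, and for large $\rho$ the two error terms in Theorem 1.2 do not match. Appendix A covers further related work and the origins of the techniques we use.

## 2 Setup

Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. For a binary string $\eta$, we write $\eta_{<t}$ and $\eta_{\le t}$ for its prefixes of lengths $t-1$ and $t$. We write $v\preceq\eta$ if $v$ is a prefix of $\eta$. All scales lie in $(0,1]$.

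### 2.1 Primal and dual trees

A class $V\subseteq[0,1]^{\mathcal X}$ *shatters a tree of depth $n$ at scale $\delta$* if there are points $x_v$ and reals $r_v$ for $v\in\{0,1\}^{<n}$, and functions $f_\eta\in V$ for $\eta\in\{0,1\}^n$, such that

$$
f_\eta(x_v)\le r_v\ \text{ if }v0\preceq\eta,\qquad f_\eta(x_v)\ge r_v+\delta\ \text{ if }v1\preceq\eta .
$$

The supremum of such $n$ is $\mathrm{sfat}_\delta(V)$. We call it the *rank* of $V$ and write $\mathrm{rk}(V)$, with $\mathrm{rk}(\emptyset)=-1$. Joining two trees under a new root gives

$$
f(x)\ge\tau+\delta\ \text{ on }A,\quad f(x)\le\tau\ \text{ on }A'\quad\Longrightarrow\quad \mathrm{rk}(A\cup A')\ge1+\min\{\mathrm{rk}(A),\mathrm{rk}(A')\}. \tag{1}
$$

The dual class $\mathcal F^*$ consists of the maps $f\mapsto f(x)$ for $x\in\mathcal X$. Thus $\mathrm{sfat}_\gamma(\mathcal F^*)\ge T$ means that there is a *dual tree* of depth $T$ at scale $\gamma$. This consists of functions $f_v\in\mathcal F$ and reals $r_v$ for $v\in\{0,1\}^{<T}$, and points $x_\eta$ for $\eta\in\{0,1\}^T$, with

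$$
f_v(x_\eta)\le r_v\ \text{ if }v0\preceq\eta,\qquad f_v(x_\eta)\ge r_v+\gamma\ \text{ if }v1\preceq\eta .
$$

We abbreviate $f(x_\eta)$ to $f(\eta)$. The difficulty is that $f_v(\eta)$ is unconstrained when $v$ is not a prefix of $\eta$.

A dual tree is *uniform* if all $r_v$ are equal. We will use the following case of [CT26, Proposition 2.9].

**Lemma 2.1** ([CT26]). *If $\mathrm{sfat}_\gamma(\mathcal F^*)\ge\lceil2/\gamma\rceil T$, then there is a uniform dual tree of depth $T$ at scale $\gamma/2$.*

### 2.2 Two sources of rank

Assume that $\mathcal F$ has finite rank. For a threshold $\theta$, define

$$
\mathrm{sgn}_\theta(z)=\begin{cases}0&z\le\theta,\\ 1&z\ge\theta+\delta,\\ *&\text{otherwise.}\end{cases}
$$

Given $\lambda>2$, set $\psi(V)=\lambda^{\mathrm{rk}(V)}$ for nonempty $V\subseteq\mathcal F$, and $\psi(\emptyset)=0$. The first lemma says that $\psi$ adds up, to within a constant factor, along a threshold pattern.

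**Lemma 2.2.** *Let $V_1,\dots,V_n\subseteq V\subseteq\mathcal F$ and $x_1,\dots,x_{n-1}\in\mathcal X$. Suppose that every $f\in V_i$ has $\mathrm{sgn}_\theta f(x_j)=0$ for $j\ge i$ and $\mathrm{sgn}_\theta f(x_j)=1$ for $j<i$. Then*
$$
\sum_{i=1}^n\psi(V_i)\le\frac{2\lambda}{\lambda-2}\,\psi(V).
$$

The second says that functions have large rank if each remains uncertain after all the others are observed.

**Lemma 2.3.** *Let $(g_j)_{j\in J}$ be a finite list of functions in $\mathcal F$, let $x$ be a finitely supported random point, and put $\sigma_j=\mathrm{sgn}_\theta g_j(x)$. For each $b\in\{0,1\}$,*
$$
\mathbb E\sum_{j\in J}\ \min_{a\in\{0,1\}}\Pr[\sigma_j=a\mid\sigma_{J\setminus\{j\}}]\ \le\ 3\,\mathbb E\,\psi(\{g_j:\sigma_j=b\}).
$$

Both lemmas are proved in Appendix B.

## 3 Main results

We first describe the random process behind the sharper upper bound. We then state both upper bounds and outline their proofs.

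### 3.1 Description of the process

Let $m,H,L,B$ be positive integers with $H\ge2$, and put $N=H^L$ and $T=NB$. Fix a uniform dual tree of depth $T$ at scale at least $m\delta$, with common threshold $r$. Let

$$
\Theta=\{r,\ r+\delta,\ \dots,\ r+(m-1)\delta\}.
$$

For every $\theta\in\Theta$ we have $\mathrm{sgn}_\theta f_v(\eta)=b$ whenever $vb\preceq\eta$. The *code* of a real number $z$ is the vector $(\mathrm{sgn}_\theta z)_{\theta\in\Theta}$. There are at most $2m+1$ codes.

Divide the positions $1,\dots,T$ into $N$ consecutive *steps* of $B$ positions each. Arrange the steps, in order, as the leaves of a complete $H$-ary tree. A *block of level $\ell$* is the set of $H^\ell$ steps below a vertex of height $\ell$.

A *run* of a block starts from a nonempty set $S\subseteq\{0,1\}^T$ and a hidden leaf $\eta$ drawn uniformly from $S$. Its *state* is the set of leaves in $S$ consistent with what has been revealed about $\eta$. The run is defined recursively, and every draw uses fresh randomness.

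- **A single step $i$.** Draw a position $t_i$ uniformly from the step. Reveal $\eta_{<t_i}$, and then reveal $\eta_{t_i}$. The function of the step is $F_i=f_{\eta_{<t_i}}$.
- **A block with children $I_0,\dots,I_{H-1}$.** For $h=0,\dots,H-1$, perform *pinning $h$* and then run $I_h$.

Pinning $h$ works as follows. Let $K$ be the number of steps in $I_h\cup\dots\cup I_{H-1}$. Draw $g_1,\dots,g_K$ independently, each distributed as $f_{\xi_{<t}}$, where $\xi$ is uniform on the current state and $t$ is an independent uniform position in those $K$ steps. Partition the current state into *cells* according to the codes of the values of $g_1,\dots,g_K$, and reveal the cell containing $\eta$.

At each pinning we also draw an independent *shadow cell* from the same partition, with probability proportional to its size. Shadow cells do not affect the run.

The *record* of a run consists of the positions $t_i$, the pinned functions $g_j$, and everything revealed. Given any initial part of the record, $\eta$ is uniform on the current state. In particular, each child block is conditionally a fresh run from the state in which it begins.

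### 3.2 Upper bounds

**Theorem 3.1.** *Let $\delta,\epsilon>0$ with $2\delta+\epsilon\le1$, and let $d\ge0$. With $A=(2d+3)16^{d+1}$,*
$$
\mathsf D_{2\delta+\epsilon,\delta}(d)\le 2A\log(16A/\epsilon).
$$

**Theorem 3.2.** *There are absolute constants $C$ and $\rho_0$ with the following property. For every $\rho\ge\rho_0$ there is a constant $C_\rho$ such that, whenever $\gamma/\delta=\rho$ and $d\ge0$,*
$$
\mathsf D_{\gamma,\delta}(d)\le\frac{C_\rho}{\gamma}\cdot2^{\left(1+C\frac{\log\log\rho}{\log\rho}\right)d}.
$$

The proofs are in Appendices C and D.

### 3.3 Outline of the proofs

**Step 1: Splitting a path in time.** Follow a path of the dual tree and stop halfway. Choose any leaf below the stopping point. At this leaf, the earlier functions where the path turned to $1$ are high, and those where it turned to $0$ are low. A later function can take any value there. However, if the two earlier groups are $2\delta$ apart, that value is $\delta$ away from one of them, and (1) increases the rank. Iterating gives Theorem 3.1. The parameter $\epsilon$ enters only through a union bound, which explains the logarithmic dependence on it.

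**Step 2: Using many paths.** Step 1 gains rank for only one of the two groups at a time, so it cannot reach base $2$. For Theorem 3.2 we prove a stronger statement by induction (Lemma D.3). After a run, for *either* prescribed sign, the functions having that sign at several random leaves of the final state form a class with large expected $\psi$. The inductive step forks the run at each pinning, so that each branch supplies the shadow cell for the other. Functions whose signs are nearly determined on these cells are handled by Lemma 2.2. Functions that take both signs with noticeable probability are handled by Lemma 2.3.

**Step 3: Averaging over thresholds.** A function covered by neither lemma loses a factor $H$ at that level. For a given function and cell, this happens for at most two of the $m$ thresholds. Taking $H\approx\sqrt m$ makes the average loss negligible. Each level then gains $\log H$ bits and loses $O(\log\log H)$ bits, which gives the exponent in Theorem 3.2.

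## 4 Lower bounds

The first lower bound shows that the factor $\log(1/\epsilon)$ in Theorem 3.1 is necessary and that it multiplies an exponential in $d$.

**Theorem 4.1.** *For $0<\epsilon\le\delta\le1/4$ and $d\ge2$,*
$$
\mathsf D_{2\delta+\epsilon,\delta}(d)\ge\frac{2^d}{14d^2}\log\frac1\epsilon .
$$
*Consequently $\mathsf D_{\gamma,\delta}(2)=\infty$ for every $\gamma\le2\delta$.*

The second shows that base $2$ is never attained at a fixed ratio of scales.

**Theorem 4.2.** *Let $k=\lfloor\gamma/\delta\rfloor\ge2$. For all $d$ sufficiently large in terms of $k$,*
$$
\mathsf D_{\gamma,\delta}(d)\ge 2^{\frac{k}{k-1}d}\big/d^{O(k)}.
$$

The construction divides the time scales of the dual tree into $k$ equal bands. When a leaf departs from the path to a node, the node's function reports only the band in which the departure occurred. Neighbouring bands have values less than $\delta$ apart. As a result, a primal tree can search through all of the bands but one. Both theorems are proved in Appendix E.

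## A Additional Related Work

**Trees and thresholds.** Real-valued versions of Hodges' theorem appear in [DG22, AB25, CT26]. Conant and Terry also show that the change of scale from $2\delta$ to $\delta$ is needed for their extraction of thresholds. Our proof of Theorem 3.1 shares with [Hod81, CT26] a two-parameter induction that colours later nodes by their value at one leaf. It differs in building trees directly and in treating unequal thresholds by a median argument along a random path. The binary result of [HL26], which is the closest in form to Theorem 3.1, uses a Ramsey lemma for two-coloured trees. In a related direction, [AAD+23] bound the threshold dimension of convex hulls by an exponential in the sequential fat-shattering dimension.

**Origins of the techniques.** Predictable selection rules, used in Appendix C, are standard in the theory of calibration [Daw85]. The $H$-ary hierarchy of time intervals in Section 3.1 is the one used by the swap regret and calibration algorithms of [DDFG24, PR24, FGMS25]. Conditioning on randomly chosen coordinates is known as pinning or correlation rounding [Mon08, RT12]. Lemma 2.3, and the exchangeability argument with which we apply it, adapt Haussler's proof of his packing bound [Hau95]. The weighting argument for Theorem 4.2 is a form of weighted majority with splitting experts, as in [AL99].

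## B Proofs of preliminary results

**Proof of Lemma 2.2.** We may assume that $V$ is nonempty. Let $k=\mathrm{rk}(V)$. By (1) and induction on $a$, any $2^a$ of the sets $V_i$, each of rank at least $j\ge0$, have a union of rank at least $j+a$. Hence, for $0\le a\le k$, fewer than $2^{a+1}$ of the sets have rank $k-a$. Therefore

$$
\sum_i\psi(V_i)\le\sum_{a=0}^k2^{a+1}\lambda^{k-a}\le\frac{2\lambda}{\lambda-2}\lambda^k. \qquad\blacksquare
$$

For the next proof we use the one-inclusion bound of [HLW94]: *if $\mathcal A\subseteq\{0,1\}^n$ has VC dimension at most $D$, then at most $D|\mathcal A|$ unordered pairs of its elements differ in exactly one coordinate.*

**Proof of Lemma 2.3.** Let $P$ be the law of $\sigma$. An *edge* is a pair $\{\sigma,\sigma'\}$ in the support of $P$ that differs in exactly one coordinate $j$, with $\sigma_j=b$ and $\sigma'_j=1-b$. The left side of the lemma equals

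$$
\sum_{\text{edges}}\min\{P(\sigma),P(\sigma')\}.
$$

Put $k(\sigma)=\mathrm{rk}(\{g_j:\sigma_j=b\})$. On each edge, $k(\sigma)\ge0$ and $k(\sigma')\le k(\sigma)$.

First consider edges with $k(\sigma')<k(\sigma)$. For each $\sigma$, fix $2^{k(\sigma)}$ indices whose functions witness the rank $k(\sigma)$. The rank can drop only if $j$ is one of them. So these edges contribute at most $\sum_{\sigma:k(\sigma)\ge0}2^{k(\sigma)}P(\sigma)$.

For the other edges, group the support by the value $k=k(\sigma)$ and by the set of coordinates equal to $*$. Each remaining edge lies inside one group with $k\ge0$. We view such a group as a subset of the Boolean cube on the other coordinates.

Its VC dimension is less than $2^{k+1}$. Indeed, suppose that it shatters $2^{k+1}$ coordinates. Every pattern in the support comes from a point of $\mathcal X$, so repeated halving and (1) show that the corresponding functions have rank at least $k+1$. Some pattern in the group equals $b$ on all these coordinates, contradicting the definition of $k$.

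Apply the one-inclusion bound to the patterns of the group with $P(\sigma)>u$, and integrate over $u\ge0$. The edges in the group contribute at most $2^{k+1}$ times its probability. Altogether, the sum over all edges is at most $3\sum_{\sigma:k(\sigma)\ge0}2^{k(\sigma)}P(\sigma)$. The lemma follows because $\lambda>2$. $\blacksquare$

## C Proof of Theorem 3.1

Let $\mathrm{rk}(\mathcal F)\le d$, and fix a dual tree of depth $T\ge1$ at scale $2\delta+\epsilon$. Let $G=\epsilon\mathbb Z\cap[0,1]$, so that $|G|\le2/\epsilon$. For each node $v$, choose $\mu_v\in G\cap[r_v+\delta,\ r_v+\delta+\epsilon]$.

For a leaf $\eta$, write $f_t=f_{\eta_{<t}}$ and $\mu_t=\mu_{\eta_{<t}}$. Let $y_s$ be the point at the leaf $\eta_{\le s}0\cdots0$. For all $t\le s$,

$$
f_t(y_s)\ge\mu_t+\delta\ \text{ if }\eta_t=1,\qquad f_t(y_s)\le\mu_t-\delta\ \text{ if }\eta_t=0. \tag{2}
$$

### C.1 Choosing a path

Each pair $(s,\tau)\in[T]\times G$ defines four *tests* on a position $t$:

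1. $t\le s$ and $\mu_t\ge\tau$;
2. $t\le s$ and $\mu_t\le\tau$;
3. $t>s$ and $f_t(y_s)\le\tau$;
4. $t>s$ and $f_t(y_s)\ge\tau$.

A list of tests *selects* the positions that pass all of them. Put

$$
q=2d+2,\qquad n=\lfloor q\log(8T/\epsilon)\rfloor+2 .
$$

**Lemma C.1.** *There is a leaf $\eta$ such that every set of at least $n$ positions selected by at most $q$ tests contains a position with $\eta_t=0$ and a position with $\eta_t=1$.*

*Proof.* Draw $\eta$ uniformly. Whether $t$ passes a given test depends only on $\eta_{<t}$. So for a fixed list, the probability that it selects at least $n$ positions and that the first $n$ of them carry the same bit is at most $2^{1-n}$.

There are at most $8T/\epsilon$ tests. The first test with $(s,\tau)=(T,0)$ always passes, so it suffices to consider lists of length exactly $q$. Since $(8T/\epsilon)^q\,2^{1-n}<1$, a union bound finishes the proof. $\blacksquare$

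Fix such a leaf. For $S\subseteq[T]$ and $c\in\{0,1\}$, let $S^c=\{f_t:t\in S,\ \eta_t=c\}$.

### C.2 Building the primal tree

**Lemma C.2.** *Let $a,b\ge0$ with $a+b\le q$. If $S$ is selected by at most $q-a-b$ tests and $|S|\ge4^{a+b}n$, then $\mathrm{rk}(S^1)\ge a$ or $\mathrm{rk}(S^0)\ge b$.*

*Proof.* We use induction on $a+b$. If $a=0$ or $b=0$, the claim follows from Lemma C.1. Otherwise put $M=4^{a+b-1}n$, and suppose for a contradiction that $\mathrm{rk}(S^1)<a$ and $\mathrm{rk}(S^0)<b$.

Let $U$ be obtained from $S$ by one more test, with $|U|\ge M$. The inductive hypothesis for $(a-1,b)$ and for $(a,b-1)$ gives

$$
\mathrm{rk}(U^1)\ge a-1\quad\text{and}\quad\mathrm{rk}(U^0)\ge b-1. \tag{3}
$$

Let $s$ be the $(2M)$-th element of $S$. Let $\tau\in G$ be a median of the values $\mu_t$ over the first $2M$ elements. Let $U_1,\dots,U_4$ be the subsets of $S$ passing the four tests for $(s,\tau)$. Then $|U_1|\ge M$ and $|U_2|\ge M$. At least one of $U_3$ and $U_4$ also has size at least $M$.

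Suppose that $|U_3|\ge M$. At $y_s$, the functions in $U_1^1$ are at least $\tau+\delta$ by (2), and those in $U_3^1$ are at most $\tau$. By (1) and (3), $\mathrm{rk}(S^1)\ge a$.

Suppose that $|U_4|\ge M$. At $y_s$, the functions in $U_2^0$ are at most $\tau-\delta$, and those in $U_4^0$ are at least $\tau$. Hence $\mathrm{rk}(S^0)\ge b$. Both cases are contradictions. $\blacksquare$

Apply Lemma C.2 with $S=[T]$ and $a=b=d+1$. Since $\mathrm{rk}(\mathcal F)\le d$, we must have

$$
T<16^{d+1}n\le A\log(8T/\epsilon).
$$

Using $\log T\le\log(2A)+T/(2A)$, we obtain $T<2A\log(16A/\epsilon)$. This proves Theorem 3.1. $\blacksquare$

## D Proof of Theorem 3.2

Let $\mathrm{rk}(\mathcal F)\le d$. We use the process of Section 3.1, with parameters

$$
B=\lceil8LH\log(2m+1)\rceil,\qquad\alpha=\frac1{2L\,2^H},\qquad\Lambda=2+\frac{8\lambda}{\lambda-2}.
$$

The values of $m,H,L$ and $\lambda$ are chosen in Section D.3.

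### D.1 Statuses and weights

Fix $\theta\in\Theta$. For a function $f$ and a nonempty set $Q$ of leaves, let $p_a$ be the fraction of $\xi\in Q$ with $\mathrm{sgn}_\theta f(\xi)=a$. The *status* of $f$ on $Q$ is

- the bit $a\in\{0,1\}$, if $p_a>1-\alpha$;
- *mixed*, if $\min\{p_0,p_1\}\ge\alpha$;
- *blocked*, otherwise.

**Lemma D.1.** *For given $f$ and $Q$, the status is blocked for at most two $\theta\in\Theta$.*

*Proof.* Let $Z=f(\xi)$ with $\xi$ uniform on $Q$. If the status is blocked, then $p_0,p_1\le1-\alpha$ and one of them is less than $\alpha$. So one of the following holds:

$$
\Pr[Z\le\theta]<\alpha\le\Pr[Z<\theta+\delta],\qquad\Pr[Z\ge\theta+\delta]<\alpha\le\Pr[Z>\theta].
$$

Distinct thresholds are at least $\delta$ apart, so each condition holds for at most one of them. $\blacksquare$

Consider a step $i$, and the block of level $\ell\ge1$ containing it. Suppose that $i$ lies in child $h$ of this block. The *level-$\ell$ statuses* of $i$ are the statuses of $F_i$ on the shadow cells of pinnings $0,\dots,h$ of the block.

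We now give each step a weight. Consider the state after $\eta_{<t_i}$ is revealed and before $\eta_{t_i}$ is revealed. Let $w_0(i)$ be the smaller of the fractions of its leaves with $t_i$-th bit $0$ and with $t_i$-th bit $1$. For $\ell\ge1$, put

$$
w_\ell(i)=\begin{cases}w_{\ell-1}(i)/H&\text{if some level-}\ell\text{ status of }i\text{ is blocked},\\ w_{\ell-1}(i)&\text{otherwise.}\end{cases}
$$

Note that $w_\ell(i)$ depends only on the run of the level-$\ell$ block containing $i$ and on the shadow cells of that run.

**Lemma D.2.** *Run the block of level $L$ from $\{0,1\}^T$. For some $\theta\in\Theta$,*
$$
\mathbb E\sum_{i=1}^Nw_L(i)\ge\frac N4\,H^{-2HL/m}.
$$

*Proof.* We first bound $\mathbb E\sum_iw_0(i)$. Let $U$ be a seed, independent of $\eta$, that supplies all draws of positions and pinned functions. Let $M$ be the list of the codes of all pinned functions at $\eta$. At most $HN$ functions are pinned at each level. Writing $\mathrm{Ent}$ for Shannon entropy, we get

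$$
\mathrm{Ent}(M)\le LHN\log(2m+1)\le T/8,\qquad\text{so}\qquad\mathrm{Ent}(\eta\mid U,M)\ge7T/8 .
$$

Let $R_i$ be the record just before step $i$. If $t$ is a position in step $i$, then $R_i$ is a function of $(U,M,\eta_{<t})$. Also, $t_i$ is independent of $(R_i,\eta)$. With $\mathsf h$ denoting the binary entropy function,

$$
B\sum_i\mathbb E\,\mathsf h(w_0(i))=\sum_i\sum_{t\in\text{step }i}\mathrm{Ent}(\eta_t\mid R_i,\eta_{<t})\ge\sum_{t=1}^T\mathrm{Ent}(\eta_t\mid U,M,\eta_{<t})\ge\frac{7T}8 .
$$

The function $\mathsf h$ is concave and increasing on $[0,1/2]$, and $\mathsf h(1/4)<7/8$. Therefore $\mathbb E\sum_iw_0(i)\ge N/4$.

The run, the shadow cells and $w_0$ do not depend on $\theta$. Each step has at most $HL$ statuses. By Lemma D.1, the number of levels at which it has a blocked status is at most $2HL/m$ on average over $\theta\in\Theta$. By convexity of $u\mapsto H^{-u}$, the average of $w_L(i)$ over $\theta$ is at least $w_0(i)H^{-2HL/m}$. Sum over $i$ and take expectations. $\blacksquare$

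### D.2 The main induction

Fix $\theta\in\Theta$. Random leaves $\zeta_1,\dots,\zeta_q$ are *probes* for a run if, conditionally on its record, each $\zeta_j$ is uniform on the final state. They may depend on one another.

A probe and the hidden leaf have the same joint law with the record. Hence, *given any initial part of the record, each probe is uniform on the state at that time.* We use this fact repeatedly. For $\mathcal C\subseteq\mathcal F$ and $b\in\{0,1\}$, write

$$
\mathcal C[\zeta\to b]=\{f\in\mathcal C:\ \mathrm{sgn}_\theta f(\zeta_j)=b\text{ for all }j\}.
$$

**Lemma D.3.** *Run a block $I$ of level $\ell\le L$ from any nonempty set $S$. Let $\zeta$ be a list of $q\le(L-\ell)2^H$ probes for this run. For every fixed $\mathcal C\subseteq\mathcal F$ and $b\in\{0,1\}$,*
$$
\mathbb E\sum_{i\in I}\mathbf 1[F_i\in\mathcal C]\,w_\ell(i)\ \le\ A_\ell\cdot\mathbb E\,\psi(\mathcal C[\zeta\to b]),\qquad\text{where }A_\ell=\frac{3H}\alpha\Lambda^\ell. \tag{4}
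$$

*Proof.* Write $\Psi=\mathbb E\,\psi(\mathcal C[\zeta\to b])$. We use induction on $\ell$.

Let $\ell=0$, so that $I$ is a single step $i$. Every probe extends $\eta_{\le t_i}$. If $F_i\in\mathcal C$ and $\eta_{t_i}=b$, then $F_i\in\mathcal C[\zeta\to b]$. Hence

$$
\Psi\ge\Pr[F_i\in\mathcal C,\ \eta_{t_i}=b]\ge\mathbb E\big[\mathbf 1[F_i\in\mathcal C]\,w_0(i)\big].
$$

Now let $\ell\ge1$, and let $I_0,\dots,I_{H-1}$ be the children of $I$. Call a step *blocked* if one of its level-$\ell$ statuses is blocked, *mixed* if one of them is mixed, and *sorted* if all of them are bits. Every step is of at least one kind. We bound the contribution of each kind to the left side of (4).

**Blocked steps.** Fix $h$ and condition on the record through pinning $h$. The leaves $\zeta_j$ are probes for the ensuing run of $I_h$. The inductive hypothesis, averaged over the conditioning, gives

$$
\mathbb E\sum_{i\in I_h}\mathbf 1[F_i\in\mathcal C]\,w_{\ell-1}(i)\le A_{\ell-1}\Psi .
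$$

Sum over the $H$ values of $h$. Blocked steps have $w_\ell=w_{\ell-1}/H$, so they contribute at most $A_{\ell-1}\Psi$.

**Mixed steps.** Fix $h$ and condition on the record just before pinning $h$. Let $g_1,\dots,g_K$ be the pinned functions. Generate the shadow cell as the cell of an independent leaf $\tilde\eta$ that is uniform on the current state.

Let $i$ be uniform among the $K$ remaining steps of $I$, and put $g_0=F_i$. This function depends only on $\eta$, $i$ and $t_i$. So $g_0,g_1,\dots,g_K$ are i.i.d. and independent of $\tilde\eta$. Put $\sigma_j=\mathrm{sgn}_\theta g_j(\tilde\eta)$.

Let $X_h$ count the remaining steps whose function lies in $\mathcal C$ and is mixed on this shadow cell. By the definition of mixed,

$$
\mathbb EX_h\le\frac K\alpha\,\mathbb E\Big[\mathbf 1[g_0\in\mathcal C]\min_{a\in\{0,1\}}\Pr\big[\sigma_0=a\ \big|\ g_0,\dots,g_K,\text{ codes of }g_1(\tilde\eta),\dots,g_K(\tilde\eta)\big]\Big].
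$$

The minimum is concave, so conditioning on less information can only increase the right side. Keep only $g_0,\dots,g_{K-1}$ and the signs $\sigma_j$ with $1\le j\le K-1$ and $g_j\in\mathcal C$. These $K$ functions are exchangeable and have the same law as $g_1,\dots,g_K$. With $J=\{j\in[K]:g_j\in\mathcal C\}$, we obtain

$$
\mathbb EX_h\le\frac1\alpha\,\mathbb E\sum_{j\in J}\min_{a\in\{0,1\}}\Pr[\sigma_j=a\mid g_1,\dots,g_K,\ \sigma_{J\setminus\{j\}}]\le\frac3\alpha\,\mathbb E\,\psi(\{g_j:j\in J,\ \sigma_j=b\}).
$$

The last inequality is Lemma 2.3, applied conditionally on $g_1,\dots,g_K$.

The final expectation is unchanged if $\tilde\eta$ is replaced by $\eta$. Every probe lies in the cell of $\eta$, so each $g_j$ has the same sign at every probe as at $\eta$. After this replacement, the set in the expectation is therefore contained in $\mathcal C[\zeta\to b]$.

Removing the conditioning gives $\mathbb EX_h\le3\Psi/\alpha$. Weights are at most $1$, so mixed steps contribute at most $3H\Psi/\alpha\le A_{\ell-1}\Psi$.

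**Sorted steps.** We build a binary tree of runs, with a state $S_p$ for each $p\in\{0,1\}^{\le H}$. Start with $S_\emptyset=S$. Given $S_p$ with $|p|=h<H$:

1. Draw the functions of pinning $h$ from $S_p$.
2. Draw two independent cells $Q_{p0}$ and $Q_{p1}$ of the resulting partition, with probability proportional to size.
3. Run $I_h$ independently from each $Q_{pa}$, and call the final state $S_{pa}$.

Every root-to-leaf path of this tree is distributed as a run of $I$ from $S$. The sibling cells along the path are distributed as its level-$\ell$ shadow cells.

We take the path $(1-b,\dots,1-b)$ to be the given run, with its probes $\zeta$, and generate the rest of the tree with fresh randomness. For each $u\in\{0,1\}^H$, we also draw a leaf $z_u$ uniformly from $S_u$. Give $z_u$ the *address* $u$, and give each $\zeta_j$ the address $(1-b,\dots,1-b)$. Each of these leaves is a probe for the run along its address. There are $q+2^H\le(L-\ell+1)2^H$ probes in all.

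*A threshold pattern.* Read addresses as integers in binary. For $p\in\{0,1\}^{<H}$, let $\pi(p)$ be the integer with the $H$-digit expansion $p10\cdots0$. The map $\pi$ is a bijection onto $[2^H-1]$. Let $V_p$ be the set of $f\in\mathcal C$ that have

- sign $1$ at every probe with address less than $\pi(p)$, and
- sign $0$ at every other probe.

The address of the $\zeta_j$ is $0$ if $b=1$, and $2^H-1$ if $b=0$. In both cases $V_p\subseteq\mathcal C[\zeta\to b]$. Lemma 2.2, with the sets ordered by $\pi$ and the points at the leaves $z_u$, gives

$$
\sum_p\mathbb E\,\psi(V_p)\le\frac{2\lambda}{\lambda-2}\,\Psi. \tag{5}
$$

*A lower bound for each $V_p$.* Fix $p$ of length $h<H$ and a bit $a$. Call a probe *inner* if its address begins with $pa$, and *outer* otherwise. Comparing addresses with $\pi(p)$ shows that membership in $V_p$ requires the following signs.

- At an inner probe, the sign must be $1-a$.
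- At an outer probe, the sign must be the bit of $pa$ at the first position where the address differs from $pa$.

Let $\mathcal C_{pa}$ be the set of $f\in\mathcal C$ meeting the outer requirements. Then $V_p=\mathcal C_{pa}[\text{inner probes}\to1-a]$.

Condition on the cell $Q_{pa}$ and on every part of the tree not generated below it, including the outer probes. This fixes $\mathcal C_{pa}$. The run of $I_h$ from $Q_{pa}$ is still a fresh run, and the inner probes are probes for it. The inductive hypothesis, averaged over the conditioning, gives

$$
\mathbb E\sum_{i\in I_h}\mathbf 1[F_i\in\mathcal C_{pa}]\,w_{\ell-1}(i)\le A_{\ell-1}\,\mathbb E\,\psi(V_p). \tag{6}
$$

Here $F_i$ and $w_{\ell-1}(i)$ refer to the run from $Q_{pa}$.

To bound the left side of (6) from below, condition instead on the record along the path to $S_{pa}$, the $h+1$ sibling cells along it, and the shadow cells inside the last run of $I_h$. This fixes $F_i$, $w_{\ell-1}(i)$, and the level-$\ell$ statuses of each $i\in I_h$. Each outer probe is conditionally uniform on the sibling cell through which its address leaves the path.

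Suppose that $F_i\in\mathcal C$ and that the level-$\ell$ statuses of $i$ spell the string $pa$. Then each outer requirement fails for $F_i$ with probability less than $\alpha$. There are at most $L2^H$ requirements, so $F_i\in\mathcal C_{pa}$ with probability at least $1/2$. Together with (6), this gives

$$
\mathbb E\sum_{i\in I_h}\mathbf 1[F_i\in\mathcal C\text{ and the level-}\ell\text{ statuses of }i\text{ spell }pa]\,w_{\ell-1}(i)\le2A_{\ell-1}\,\mathbb E\,\psi(V_p). \tag{7}
$$

Every path of the tree, with its sibling cells, has the same law. So the left side of (7) may be computed for a single run of $I$ with its shadow cells. In that run, each sorted step spells exactly one string $pa$ and has $w_\ell=w_{\ell-1}$. Summing (7) over $p$ and $a$ and using (5), sorted steps contribute at most

$$
4A_{\ell-1}\cdot\frac{2\lambda}{\lambda-2}\,\Psi .
$$

The three contributions add up to at most $\Lambda A_{\ell-1}\Psi=A_\ell\Psi$. $\blacksquare$

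### D.3 Choosing the parameters

Apply Lemma D.3 with $\ell=L$, $S=\{0,1\}^T$, $\mathcal C=\mathcal F$, no probes, and the threshold from Lemma D.2. We conclude that if a uniform dual tree of depth $BH^L$ exists at scale at least $m\delta$, then

$$
\Gamma^L\le24LH2^H\lambda^d,\qquad\text{where }\Gamma=H^{1-2H/m}/\Lambda. \tag{8}
$$

Choose

$$
m=\lfloor\rho/2\rfloor,\qquad H=\lfloor\sqrt m\rfloor,\qquad\lambda=2+\frac1{\log H}.
$$

Then $m\delta\le\gamma/2$ and $\Lambda=16\log H+10$. If $\rho_0$ is large enough, then $\Gamma>1$ and

$$
\log\Gamma=\log H-O(\log\log H),\qquad\log\lambda=1+O(1/\log H).
$$

Let $L$ be the least positive integer for which (8) fails. Then $L\le d\log\lambda/\log\Gamma+O_\rho(\log(d+2))$. For this $L$ there is no uniform dual tree of depth $BH^L$ at scale $\gamma/2$. By Lemma 2.1, $\mathrm{sfat}_\gamma(\mathcal F^*)<\lceil2/\gamma\rceil BH^L$. Finally,

$$
\log(BH^L)\le\frac{\log\lambda\cdot\log H}{\log\Gamma}\,d+O_\rho(\log(d+2))\le\Big(1+O\Big(\frac{\log\log\rho}{\log\rho}\Big)\Big)d+O_\rho(1).
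$$

This proves Theorem 3.2. $\blacksquare$

## E Proofs for Section 4

### E.1 The dependence on $\epsilon$

**Proof of Theorem 4.1.** Put $\gamma=2\delta+\epsilon\le3\delta$. We first find a class of rank at most $2$ with a dual tree of depth at least $\frac17\log(1/\epsilon)$. We take the better of two examples.

*First example.* The class consisting of the single function $f(x)=x$ on $[0,1]$ has rank $0$. Binary search among the multiples of $\gamma$ gives a dual tree of depth $n_1=\lfloor\log(1+1/\gamma)\rfloor\ge1$.

*Second example.* Let $n_2=\lfloor\log(\delta/(2\epsilon))\rfloor$, and suppose that $n_2\ge1$. Read each $\eta\in\{0,1\}^{n_2}$ as an integer in binary, and put

$$
c_\eta=\tfrac12+2\epsilon\eta\ \in\ [\tfrac12,\tfrac12+\delta).
$$

For a node $v$, let $\mu_v$ be the midpoint of $c_{v01\cdots1}$ and $c_{v10\cdots0}$. Define

$$
f_v(\eta)=\begin{cases}\mu_v+\gamma/2&v1\preceq\eta,\\ \mu_v-\gamma/2&v0\preceq\eta,\\ c_\eta&\text{otherwise.}\end{cases}
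$$

This is a dual tree of depth $n_2$ at scale $\gamma$. If $v1\preceq\eta$, then $\epsilon\le c_\eta-\mu_v<\delta$, so $f_v(\eta)\in(c_\eta,c_\eta+\delta)$. Similarly, if $v0\preceq\eta$, then $f_v(\eta)\in(c_\eta-\delta,c_\eta)$. In particular, all values lie in $[0,1]$.

Let $U^b_\eta=\{f_v:vb\preceq\eta\}$. If two functions differ by at least $\delta$ at $\eta$, then the higher lies in $U^1_\eta$ and the lower lies in $U^0_\eta$. For any two leaves, $|U^1_\eta\cap U^0_{\eta'}|\le1$. Hence $\mathrm{rk}(U^1_\eta)\le1$, and the whole class has rank at most $2$.

Since $n_1+n_2\ge\log(1/\epsilon)-5$ and $n_1\ge1$, the larger depth $n=\max\{n_1,n_2\}$ satisfies $7n\ge\log(1/\epsilon)$.

*Taking copies.* Take $M$ copies of the better example, each acting on its own coordinate of a product domain. Stacking their dual trees gives a dual tree of depth $Mn$ for the union.

In any primal tree of depth $D$, a class of rank at most $j$ realizes at most $\binom D{\le j}$ leaves. This follows by induction on $D$, since by (1) one of the two sides at the root has rank at most $j-1$. So the union has rank at most $d$ whenever $M\binom{d+1}{\le2}<2^{d+1}$. For $d\ge2$, the largest such integer satisfies

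$$
M\ge2^d\Big/\binom{d+1}{\le2}\ge\frac{2^d}{2d^2}.
$$

This proves the stated bound. The last assertion follows by letting $\epsilon\to0$, because $\mathsf D_{\gamma,\delta}$ is nonincreasing in $\gamma$. $\blacksquare$

### E.2 The base of the exponential

**Proof of Theorem 4.2.** Put $u=\gamma/(k+1)$, so that $u<\delta$. Let $n\ge2$ and $T=n^k$. The *digits* of a position $t\in[T]$ are the $k$ base-$n$ digits of $t-1$, most significant first. Write $t|_j$ for the first $j$ digits, and compare such strings lexicographically. For $s<t$, let $\mathrm{lev}(s,t)\in[k]$ be the index of the first digit in which they differ.

A node $v\in\{0,1\}^{t-1}$ is said to be *at position $t$*. For $\eta\in\{0,1\}^T$, define

$$
f_v(\eta)=\begin{cases}\gamma\,\eta_t&\text{if }v\preceq\eta,\\ u\cdot\mathrm{lev}(s,t)&\text{if }v\text{ and }\eta\text{ first disagree at position }s.\end{cases}
$$

These functions form a dual tree of depth $T$ at scale $\gamma$. It remains to bound their rank. We identify each node with its function.

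For $j\in[k]$, put

$$
\mathrm{Hi}(j,\eta)=\{v:f_v(\eta)>ju\},\qquad\mathrm{Lo}(j,\eta)=\{v:f_v(\eta)<ju\}.
$$

All values lie in $\{0,u,\dots,(k+1)u\}$, and $u<\delta$. So the two sides of any split in a shattered primal tree lie in $\mathrm{Hi}(j,\eta)$ and $\mathrm{Lo}(j,\eta)$, for some $j$ and $\eta$. The definition also shows that

$$
v\in\mathrm{Hi}(j,\eta)\text{ at position }t\quad\Longrightarrow\quad v\text{ agrees with }\eta\text{ at every position }s\text{ with }s|_j<t|_j. \tag{9}
$$

Let $C=d+1$. We define three kinds of weighted sets, called *packets*.

- The set of all nodes has weight $C^{k+1}n^{k-1}$.
- For $j\in[k]$, a leaf $\eta$, and a string $\beta$ of $j-1$ digits, the packet $P(j,\eta,\beta)$ consists of the nodes of $\mathrm{Hi}(j,\eta)$ at positions $t$ with $t|_{j-1}=\beta$. It has weight $C^{k+1-j}n^{k-j}$.
- Each single node has weight $1$.

**Claim E.1.** *Let $P$ be a packet of weight $w$. For every $j'\in[k]$ and every leaf $\eta'$, one of $P\cap\mathrm{Hi}(j',\eta')$ and $P\cap\mathrm{Lo}(j',\eta')$ can be covered by packets of total weight at most $w/C$.*

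*Proof.* For a single node, one of the two sets is empty. For the set of all nodes, cover the high side by the $n^{j'-1}$ packets $P(j',\eta',\beta')$. Their total weight is $C^{k+1-j'}n^{k-1}\le w/C$.

Now let $P=P(j,\eta,\beta)$. If $j'>j$, cover the high side by the $n^{j'-j}$ packets $P(j',\eta',\beta')$ with $\beta'$ extending $\beta$. Their total weight is $C^{k+1-j'}n^{k-j}\le w/C$.

Suppose that $j'\le j$. If $\eta'=\eta$, the low side is empty. Otherwise let $s$ be the first position where $\eta$ and $\eta'$ differ. All nodes of $P$ are at positions $t$ with the same string $t|_{j'-1}$, which we call $\beta_0$.

*Case 1: $s|_{j'-1}<\beta_0$.* By (9), every $v\in P$ first disagrees with $\eta'$ at $s$. Thus $f_v(\eta')\le(j'-1)u$, and the high side is empty.

*Case 2: $s|_{j'-1}\ge\beta_0$.* By (9), every $v\in P$ agrees with $\eta'$ at all positions whose first $j'-1$ digits precede $\beta_0$. So $f_v(\eta')\ge j'u$ unless $v0\preceq\eta'$.

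Consider $v\in P$ at position $t$ with $v0\preceq\eta'$. We have $s\le t$, since otherwise $v0\preceq\eta$ and $v\notin\mathrm{Hi}(j,\eta)$. By (9), we also have $s|_j\ge t|_j$. Hence $t|_j=s|_j$. There are $n^{k-j}$ such positions, and each carries one prefix of $\eta'$. So the low side is covered by at most $n^{k-j}\le w/C$ single nodes. $\blacksquare$

Let $W(V)$ be the least total weight of a cover of $V$ by packets. Then $W(V)\ge1$ for nonempty $V$. By Claim E.1, the two sides $V_0,V_1$ of any split of $V$ satisfy

$$
W(V_0)+W(V_1)\le(1+1/C)\,W(V).
$$

By induction, $\mathrm{rk}(V)\ge D$ implies $W(V)\ge(2/(1+1/C))^D$. If the whole class had rank at least $d+1$, we would therefore have

$$
(d+1)^{k+1}n^{k-1}\ge2^{d+1}/e .
$$

Let $n$ be the largest integer violating this inequality. For large $d$ we have $n\ge2$. The class then has rank at most $d$, and its dual tree has depth

$$
n^k\ge2^{\frac k{k-1}d}\big/d^{O(k)} . \qquad\blacksquare
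$$
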